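\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}

\begin{document}

\title[Transportation inequalities under particlewise uniform distance]
{Transportation cost inequalities for interacting diffusions under
particlewise uniform distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small We study the transportation inequality with
the cost $\sum_i\sup_{t\le1}|x^i_t-y^i_t|^2$ for $d$ particles
subject to a convex potential and a Lipschitz drift. The diffusion
matrix is bounded and its $i$-th row is a Lipschitz function of time
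and of the $i$-th particle. The constant is $O(d)$ in general,
$O(\sqrt d)$ for convex pair potentials, and independent of $d$ for
ordered particles whose pair potential has a convex, nonincreasing
second derivative. The first two orders are attained, with drifts
depending on time. The last case contains Dyson's model with
multiplicative noise, for every strength of the repulsion.}

\vspace{0.5cm}

\section{\bf Introduction}
\noindent
Equip $C([0,1],\R^d)$ with the \emph{particlewise uniform norm}
$$
\|x\|_*=\Big(\sum_{i=1}^d\,\sup_{t\le1}|x^i_t|^2\Big)^{1/2},
$$
and for two probabilities $P,Q$ on this space let
$$
\cW^2(P,Q)=\inf\int\|x-y\|_*^2\,\pi(dx,dy),
$$
the infimum being over the couplings $\pi$ of $P$ and $Q$. We say that
$P$ satisfies $T_2(C)$ if $\cW^2(P,Q)\le C\,H(Q|P)$ for every $Q$,
where $H$ is the relative entropy. Writing $|\cdot|$ for the Euclidean
norm, we have
\begin{equation}\label{compare}
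\sup_t|x_t|^2\le\|x\|_*^2\le d\,\sup_t|x_t|^2 .
\end{equation}
The norm $\|\cdot\|_*$ lets each particle be observed at a time of its
own. It is the one needed for statistics of whole trajectories, such
as $\sum_i\max_tx^i_t$, and for the empirical measure of the paths.

Inequalities of this kind go back to Talagrand \cite{Tal}, and their
proof on path space by the Girsanov theorem to \cite{FU,DGW}; see also
\cite{Pal}. \"Ust\"unel \cite{Ust} obtained dimension free bounds for
the norm $\sup_t|x_t|$ and an arbitrary maximal monotone drift. His
main example is the system of C\'epa and L\'epingle \cite{CL},
\begin{equation}\label{dyson}
dX^i_t=m(X^i_t)dt+\sigma(X^i_t)dW^i_t
+\ga\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t},\qquad i=1,\dots,d .
\end{equation}
Pal and Sarantsev \cite{PSa} treat reflected and rank-based diffusions
in the same norm. By (\ref{compare}) these results give $T_2(C)$ with
$C$ of order $d$, and we ask how much of this factor is really there.
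For the norm $\|\cdot\|_*$ itself, Pal and Shkolnikov \cite{PSh} study
the gaps of rank-based particles, with constants polynomial in $d$.
Delarue, Lacker and Ramanan \cite{DLR} obtain dimension free
concentration for Lipschitz mean field drifts and a constant diffusion
matrix. For (\ref{dyson}) with $m=0$, $\sigma=1$ and $\ga\ge1$, Wu
\cite{Wu} observed that the law is a log-concave perturbation of the
Wiener measure, so that a dimension free inequality follows from
Caffarelli's contraction theorem. That argument does not cover a
nonconstant $\sigma$, nor $\ga<1$, and in particular not the
eigenvalues of real symmetric matrices.

We answer the question for the equations
$dX+\partial\vp(X)dt\ni m\,dt+\sigma\,dW$, where $\vp$ is convex, $m$
is Lipschitz, $\sigma$ is bounded, and the $i$-th row of $\sigma$ is a
Lipschitz function of $(t,x^i)$. There are three regimes (Theorems
\ref{th-main} and \ref{th-lower}). Over all convex potentials the
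worst constant is of order $d$. Over the convex pair potentials
$\sum_{i<j}V_{ij}(x^j-x^i)$ it is of order exactly $\sqrt d$. If the
particles are ordered and $V_{ij}=V$ with $V''$ convex and
nonincreasing, it is bounded independently of $d$ and $V$; this is the
case of (\ref{dyson}) for every $\ga>0$. The examples giving the lower
bounds have $\sigma=I$ and a drift $m$ which depends on time only.

For a pair potential, the difference of two coupled solutions solves a
linear equation governed by a symmetric Markov generator, a familiar
fact for Dyson's model (cf.\ \cite{EY}). This generator is random,
depends on time and has no useful bound, so we need maximal
inequalities which hold for all its possible trajectories. In Section
2 we show that such a deterministic inequality survives the addition
of a multiplicative noise, and we prove it for two classes of
generators. Section 3 passes to singular potentials by the Yosida
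approximation, as in \cite{Ust}, and Section 4 contains the lower
bounds. Each passage to the limit uses the following result of
Djellout, Guillin and Wu \cite[Lemma 2.2]{DGW}.

\begin{lemma}\label{stab}
If each $P_n$ satisfies $T_2(C)$ and $P_n\to P$ weakly, then $P$
satisfies $T_2(C)$.
\end{lemma}

\section{\bf Diffusions with Lipschitz drifts of averaging type}
\noindent
In the whole paper $W$ is a Brownian motion in $\R^d$, initial
conditions are deterministic, and the coefficients satisfy the
following hypothesis.

\medskip\noindent
{\bf (H)} \emph{The maps $m:[0,1]\times\R^d\to\R^d$ and
$\sigma:[0,1]\times\R^d\to\R^{d\times d}$ are Lipschitz, the operator
norm of $\sigma$ is bounded by $\|\sigma\|_\infty<\infty$, and, if
$\sigma_i$ denotes the $i$-th row of $\sigma$,}
$$
|m(t,x)-m(t,y)|\le K|x-y|,\qquad
|\sigma_i(t,x)-\sigma_i(t,y)|\le K|x^i-y^i| .
$$

\medskip\noindent
Let $\cK$ be a compact convex set of symmetric stochastic $d\times d$
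matrices. Its \emph{maximal constant} $\kappa(\cK)$ is the smallest
$\kappa$ such that
\begin{equation}\label{kappa}
\|u\|_*^2\le\kappa\,|u_0|^2\qquad\text{whenever}\qquad
\dot u_t=\la(\Pi_t-I)u_t ,
\end{equation}
where $\la>0$ and the continuous path $\Pi:[0,1]\to\cK$ are arbitrary.
The evolution matrices of this equation are doubly stochastic, so it
suffices to test nonnegative $u_0$. By a change of time, (\ref{kappa})
holds also on every interval $[s,1]$.

\begin{theorem}\label{th-lip}
Assume {\rm(H)}. Let $J:\R^d\to\R^d$ be a Lipschitz map whose Jacobian
belongs to $\cK$ almost everywhere, let $\la>0$ and
$b(x)=\la(J(x)-x)$. Then the law $P$ of the solution of
\begin{equation}\label{sde}
dX_t=\big(b(X_t)+m(t,X_t)\big)dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0,
\end{equation}
satisfies $T_2\big(C_K\|\sigma\|_\infty^2\,\kappa(\cK)\big)$, where
$C_K$ depends only on $K$.
\end{theorem}

\begin{proof}
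The mollifications of $J$ converge uniformly to $J$ and have their
Jacobians in $\cK$. By Lemma \ref{stab} we may therefore suppose that
$J$ is smooth.

Let $H=H(Q|P)<\infty$. We use the coupling of \cite{FU,DGW}. Give the
Wiener space the probability with density $\frac{dQ}{dP}(X)$, and
write $E$ for its expectation. Then $X$ has the law $Q$, and there is
an adapted process $\dot v$ such that $B=W-\int_0^\cdot\dot v_sds$ is
a Brownian motion and $E\int_0^1|\dot v_s|^2ds=2H$ (cf.\ \cite[proof
of Theorem 5.6]{DGW}, \cite[Lemma 2.1]{PSa}). The solution $Y$ of
(\ref{sde}) driven by $B$ has the law $P$. Hence
$\cW^2(P,Q)\le E\|u\|_*^2$, where $u=X-Y$. We have
\begin{equation}\label{lin}
du^i_t=(L_tu_t+h_t)^i\,dt+u^i_t\,dN^i_t,\qquad u_0=0,
\end{equation}
with
\begin{gather*}
L_t=\la(\Pi_t-I),\qquad
\Pi_t=\int_0^1\nabla J(Y_t+\theta u_t)d\theta\in\cK,\\
h_t=m(t,X_t)-m(t,Y_t)+\sigma(t,X_t)\dot v_t,\qquad
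dN^i_t=1_{\{u^i_t\ne0\}}
\frac{\sigma_i(t,X_t)-\sigma_i(t,Y_t)}{u^i_t}\,dB_t .
\end{gather*}
By (H), $d\langle N^i\rangle_t\le K^2dt$. Since $(u,L_tu)\le0$, the
It\^o formula gives
\begin{equation}\label{ito}
d|u_t|^2\le\big((K+1)^2|u_t|^2+\|\sigma\|_\infty^2|\dot v_t|^2\big)dt
+2\sum_i(u^i_t)^2dN^i_t .
\end{equation}
After localization we get
$E|u_t|^2\le2e^{(K+1)^2}\|\sigma\|_\infty^2H$, and so
\begin{equation}\label{h}
E\int_0^1|h_t|^2dt\le
4\big(1+K^2e^{(K+1)^2}\big)\|\sigma\|_\infty^2H .
\end{equation}
It remains to bound $E\|u\|_*^2$ by the left side of (\ref{h}). The
evolution matrix of $L$ from $s$ to $t$ is not measurable at time $s$,
so the noise term of (\ref{lin}) has no mild form as an It\^o integral
(cf.\ \cite{NV} for this difficulty). Moreover, direct chaining
diverges for second moments. The next lemma uses the positivity of
solutions to bring in a weighted fourth moment.

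\begin{lemma}\label{lem-max}
Let $L=\la(\Pi-I)$ with $\Pi$ continuous, adapted and $\cK$-valued.
Let the $N^i$ be continuous martingales with
$d\langle N^i\rangle_t\le K^2dt$, and let $h$ be progressively
measurable and square integrable. Then the solution of {\rm(\ref{lin})}
satisfies
$$
E\|u\|_*^2\le c_K^2\,\kappa(\cK)\,E\int_0^1|h_t|^2dt,\qquad
c_K=2+90K^2e^{4K^2}.
$$
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\cK)$. Products, powers, suprema and inequalities
of vectors are understood coordinatewise.

\emph{Step 1: reduction to positive solutions.} Let $\cE_t$ be the
diagonal matrix of the stochastic exponentials of the $N^i$. Then
$w=\cE^{-1}u$ solves the ordinary equation
$\dot w=\cE^{-1}L\cE w+\cE^{-1}h$, whose matrix has nonnegative
off-diagonal entries. Thus $u_t=\int_0^t\Psi_{t,s}h_sds$, where the
matrices $\Psi_{t,s}$ have nonnegative entries and a positive
diagonal, and $U_t=\Psi_{t,s_0}f$ solves
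$$
dU^i_t=(L_tU_t)^idt+U^i_tdN^i_t\quad(s_0\le t\le1),\qquad U_{s_0}=f .
$$
By the Minkowski and Cauchy--Schwarz inequalities it is enough to
prove that
\begin{equation}\label{hom}
E\sum_i\sup_{s_0\le t\le1}|U^i_t|^2\le c_K^2\,\kappa\,E|f|^2
\end{equation}
for every $s_0<1$ and every square integrable $f$ measurable at time
$s_0$. Replacing $f^i$ by $|f^i|+\delta$ and letting $\delta\to0$, we
may assume that all the $U^i_t$ are strictly positive.

\emph{Step 2: increments.} Let $R_{t,s}$ be the evolution matrices of
$L$, defined path by path. They are doubly stochastic. Fix
$\Delta=[s,t]\subset[s_0,1]$ and put $Z_r=U_r-R_{r,s}U_s$ for
$r\in\Delta$. This process is adapted, $Z_s=0$, and
$dZ^i=(LZ)^idr+U^idN^i$. The It\^o formula and localization give
$$
E|U_r|^2\le e^{K^2}E|f|^2,\qquad
E|Z_r|^2\le K^2e^{K^2}(r-s)E|f|^2 .
$$
The function $\phi(z,y)=z^4/y^2$ is convex on $\R\times(0,\infty)$.
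Put $\xi^i=(Z^i,U^i)$ and $\Xi=\sum_i\phi(\xi^i)$. As $\Pi$ is doubly
stochastic, the contribution of $L$ to the drift of $\Xi$ is
$$
\la\sum_{i,j}\Pi^{ij}\big(\nabla\phi(\xi^i),\xi^j-\xi^i\big)
\le\la\sum_{i,j}\Pi^{ij}\big(\phi(\xi^j)-\phi(\xi^i)\big)=0 .
$$
Both coordinates of $\xi^i$ have the martingale part $U^idN^i$, and
$$
\tfrac12y^2(\partial_z+\partial_y)^2\phi
=6z^2-8\frac{z^3}{y}+3\frac{z^4}{y^2}\le10z^2+7\phi .
$$
So the drift of $\Xi$ is at most $K^2(10|Z|^2+7\Xi)$. Set
$Z_\Delta=Z_t$ and $q_\Delta=Z_t^2/U_t$, so that
$|q_\Delta|^2=\Xi_t$. Localization and the Fatou lemma yield
\begin{equation}\label{fourth}
E|q_\Delta|^2\le5K^4e^{8K^2}(t-s)^2E|f|^2 .
\end{equation}

\emph{Step 3: chaining.} For a vector $g\ge0$ let
$\Phi_sg=\sup_{t\ge s}R_{t,s}g$. On every path,
$|\Phi_sg|^2\le\kappa|g|^2$ by (\ref{kappa}). Define
$$
G=\sup_{s_0\le t\le t'\le1}R_{t',t}U_t,\qquad
D_n=\max_\Delta\,\Phi_{t(\Delta)}q_\Delta ,
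$$
where $\Delta$ runs over the $2^n$ dyadic subintervals of $[s_0,1]$ of
generation $n$, and $t(\Delta)$ is the right end of $\Delta$. The
vector $G$ is finite and dominates $\sup_tU_t$. If $t$ is a dyadic
point, then $[s_0,t]$ is a union of consecutive dyadic intervals
$\Delta_l$ of distinct generations, with right ends $t_l$. For
$t'\ge t$ we have the telescoping sum
$$
R_{t',t}U_t=R_{t',s_0}f+\sum_lR_{t',t_l}Z_{\Delta_l}.
$$
The Cauchy--Schwarz inequality in each row of $R_{t',t_l}$ gives
$$
R_{t',t_l}Z_{\Delta_l}\le
(R_{t',t_l}q_{\Delta_l})^{1/2}(R_{t',t_l}U_{t_l})^{1/2}
\le(\Phi_{t_l}q_{\Delta_l})^{1/2}G^{1/2}.
$$
By continuity $G\le\Phi_{s_0}f+G^{1/2}\sum_{n\ge0}D_n^{1/2}$, whence
$$
G\le2\Phi_{s_0}f+\Big(\sum_{n\ge0}D_n^{1/2}\Big)^2 .
$$
Write $\|g\|_2=(E|g|^2)^{1/2}$. Bounding the maximum of the squares by
their sum and using (\ref{fourth}), we get
$\|D_n\|_2^2\le5\kappa K^4e^{8K^2}2^{-n}\|f\|_2^2$. The triangle
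inequality in $L^4$ now gives
$$
\|G\|_2\le2\sqrt\kappa\,\|f\|_2+\Big(\sum_n\|D_n\|_2^{1/2}\Big)^2
\le\Big(2+\frac{\sqrt5\,K^2e^{4K^2}}{(1-2^{-1/4})^2}\Big)
\sqrt\kappa\,\|f\|_2 ,
$$
which implies (\ref{hom}).
\end{proof}

\noindent
The theorem follows from Lemma \ref{lem-max} and (\ref{h}), with
$C_K=4c_K^2(1+K^2e^{(K+1)^2})$.
\end{proof}

\noindent
We now estimate two maximal constants. Let $\cK_1$ be the set of all
symmetric stochastic matrices. The next proof uses a weighted sum of
the sorted coordinates. Such sums are known Lyapunov functions for
consensus dynamics, cf.\ \cite{HT}.

\begin{proposition}\label{prop-sqrt}
We have $\kappa(\cK_1)\le10\sqrt d$.
\end{proposition}

\begin{proof}
Let $\dot u^i=\sum_jc_{ij}(t)(u^j-u^i)$ with $c_{ij}=c_{ji}\ge0$ and
$u_0=f\ge0$. The mass $\ell=\sum_iu^i_t$ is constant. Let
$\nu(\theta)$ be the number of indices with $\sup_tu^i_t>\theta$. We
claim that
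\begin{equation}\label{weak}
\nu(\theta)\le6\ell^2/\theta^2 .
\end{equation}
We may assume $\ell>\theta$, since otherwise $\nu(\theta)=0$. Put
$n=\lfloor2\ell/\theta\rfloor$ and $\Theta(t)=\max_w(w,u_t)$, where
$w$ runs over the rearrangements of the vector
$((n+1-k)_+)_{1\le k\le d}$. This function is Lipschitz, with values
in $[0,n\ell]$. Let $t$ be a point of differentiability, and let $w$
be arranged in the same order as $u_t$. The function
$s\mapsto\Theta(s)-(w,u_s)$ is minimal at $t$, so
$$
-\dot\Theta(t)=\sum_{i,j:\,u^j>u^i}c_{ij}(w^j-w^i)(u^j-u^i).
$$
All the terms are nonnegative. At most $n$ coordinates exceed
$\theta/2$, so $u^j>u^i>\theta/2$ implies $w^j-w^i\ge1$. Therefore
$\sum_i(\dot u^i)_+1_{\{u^i>\theta/2\}}\le-\dot\Theta$. Integration
gives
$$
\frac\theta2\,\nu(\theta)\le\sum_i\sup_t\Big(u^i_t-\frac\theta2\Big)_+
\le\ell+n\ell\le\frac{3\ell^2}\theta ,
$$
which is (\ref{weak}). Since also $\nu(\theta)\le d$, we have
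$\nu(\theta)\le\sqrt{6d}\,\ell/\theta$. Apply this bound, at the level
$\theta/2$, to the solution issued from $(f-\theta/2)_+$, which
dominates $u-\theta/2$. We obtain
$$
\|u\|_*^2=\int_0^\infty2\theta\,\nu(\theta)d\theta
\le4\sqrt{6d}\sum_i\int_0^\infty\Big(f^i-\frac\theta2\Big)_+d\theta
=4\sqrt{6d}\,|f|^2 .\qedhere
$$
\end{proof}

\noindent
For a nonempty set $A\subset\{1,\dots,d\}$, let $E_A$ be the matrix
which replaces the coordinates in $A$ by their mean and leaves the
others unchanged. Let $\cS$ be the closed convex hull of the finite
products of matrices $E_A$ in which every $A$ is an \emph{interval} of
integers. The set $\cS$ contains $I$ and is stable under products. Put
$\cK_0=\cS\cap\cK_1$. For $f\ge0$ let
$$
(Mf)^i=\max\Big\{\frac1{|A|}\sum_{j\in A}f^j:\
A\text{ is an interval containing }i\Big\}
$$
be the uncentered Hardy--Littlewood maximal function.

\begin{proposition}\label{prop-HL}
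For $R\in\cS$ and $f\ge0$ we have $Rf\le2Mf$. Consequently
$\kappa(\cK_0)\le24$.
\end{proposition}

\begin{proof}
It suffices to treat a product $R$. Its $i$-th row $p$ is a
probability vector obtained from the basis vector $e_i$ by
successive averagings over intervals. We show that
\begin{itemize}
\item[(a)] every level set $T_s=\{j:p^j>s\}$ is an interval, possibly
empty;
\item[(b)] $p^j\le1/(|j-i|+1)$ for all $j$.
\end{itemize}
These two facts go back to H\"aggstr\"om \cite{Hag}, for averagings of
neighbours, and (b) has been extended to all graphs in \cite{Tea}.
Here is a short proof.

Suppose that $p$ satisfies (a) and is averaged over an interval $A$.
If the mean exceeds $s$, then $A$ meets $T_s$ and the new level set is
$T_s\cup A$. Otherwise $A\not\subset T_s$ and the new level set is
$T_s\setminus A$. It is an interval in both cases.

For (b), let $F$ be the piecewise affine function on $[0,d]$ with
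$F(j)=\sum_{k\le j}p^k$, and let $\ell_j$ be the affine function which
agrees with $F$ on $[j-1,j]$. We claim that $\ell_j(i-1)\ge0$ for all
$j\ge i$, or equivalently that $F(x)/(x-i+1)$ is nonincreasing on
$(i-1,d]$. This holds for $p=e_i$. Averaging over $\{a+1,\dots,b\}$
replaces $F$ on $[a,b]$ by its chord $\ell$, so we must check that
$\ell(i-1)\ge0$ when $b\ge i$. If $a\le i-1$, this holds because
$\ell\ge0$ on $[a,b]$. If $a\ge i$, the function
$\ell(x)/(x-i+1)=\ell'+\ell(i-1)/(x-i+1)$ is at least as large at $a$
as at $b$, and again $\ell(i-1)\ge0$. The claim says that
$(j-i+1)p^j\le F(j)\le1$ for $j\ge i$. The case $j\le i$ is symmetric.

Now let $p$ be maximal at $k$. For $s<p^k$ the interval $T_s$ contains
$k$. It therefore lies in an interval which contains $i$ and has at
most $|T_s|+|k-i|$ points. Hence
$$
(Rf)^i=\int_0^{p^k}\sum_{j\in T_s}f^j\,ds
\le\big(1+|k-i|\,p^k\big)(Mf)^i\le2(Mf)^i .
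$$
If $\Pi$ takes its values in $\cK_0$, the evolution matrices of
(\ref{kappa}) are limits of products of matrices
$(1-\delta)I+\delta\Pi_t$ with $0<\delta<1$, so they belong to $\cS$.
Thus $\sup_tu_t\le2Mu_0$ when $u_0\ge0$. The uncentered maximal
operator has the norm $1+\sqrt2$ on $L^2(\R)$ \cite{GM}. Applying this
to step functions, we get $\kappa(\cK_0)\le4(1+\sqrt2)^2<24$.
\end{proof}

\section{\bf Transport inequality for convex potentials}
\noindent
Let $\vp:\R^d\to(-\infty,\infty]$ be convex and lower semi-continuous,
and suppose that $D=\{\vp<\infty\}$ has a nonempty interior. We
consider the multi-valued equation
\begin{equation}\label{msde}
dX_t+\partial\vp(X_t)dt\ni m(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad
X_0=x_0\in\overline D .
\end{equation}
A solution is a continuous adapted process with values in
$\overline D$ such that $dX=m\,dt+\sigma\,dW-dk$. Here $k$ is
continuous, adapted and of finite variation, and
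\begin{equation}\label{mono}
(X_t-\alpha_t,\,dk_t-\beta_tdt)\ge0
\end{equation}
for all continuous $\alpha,\beta$ with
$\beta_t\in\partial\vp(\alpha_t)$. By the theorem of C\'epa
\cite{Ce1,Ce2} there is a unique strong solution when the coefficients
are Lipschitz; time may be treated as an additional coordinate.

We call $\vp$ a \emph{pair potential} if
$$
\vp(x)=\sum_{i<j}V_{ij}(x^j-x^i)
$$
with convex, lower semi-continuous $V_{ij}:\R\to(-\infty,\infty]$. We
say that it is of \emph{Dyson type} if, moreover, all the $V_{ij}$ are
equal to one function $V$ which is infinite on $(-\infty,0)$ and $C^2$
on $(0,\infty)$, with $V''$ convex and nonincreasing. Examples are
$V(r)=-\ga\log r$, the Riesz potentials $\ga r^{-s}$ with $s>0$, and
$-\ga\log\sinh r$, where $\ga>0$. The choice $V=0$ on $[0,\infty)$
gives the normal reflection in the chamber $\{x^1\le\dots\le x^d\}$.

Let $J_\eps=(I+\eps\partial\vp)^{-1}$ be the resolvent of
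$\partial\vp$. The link with Section 2 is the following fact.

\begin{proposition}\label{prop-res}
If $\vp$ is a pair potential, then $\nabla J_\eps\in\cK_1$ almost
everywhere. If $\vp$ is of Dyson type, then $\nabla J_\eps\in\cK_0$
almost everywhere.
\end{proposition}

\begin{proof}
For every nonempty set $A$ of indices,
\begin{equation}\label{clique}
\sum_{i<j,\ i,j\in A}(e_j-e_i)\otimes(e_j-e_i)=|A|\,(I-E_A).
\end{equation}
In the first case, choose finite smooth convex functions converging
pointwise to the $V_{ij}$, and let $\vp_n$ be the corresponding
potentials. By (\ref{clique}) with $|A|=2$, the Hessian of $\vp_n$ at
any point has the form $\la(I-\Pi)$, with $\la\ge0$ and $\Pi\in\cK_1$.

In the second case, let
$\vp_n=\vp-\frac1n\sum_{i<d}\log(x^{i+1}-x^i)$ on the open chamber and
$\vp_n=\infty$ elsewhere. Since $V''$ is nonnegative, convex and
nonincreasing, there are $c\ge0$ and a positive measure $\eta$ on
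$(0,\infty)$ with $V''(r)=c+\int(s-r)_+\eta(ds)$. For $x$ in the open
chamber, the set $A(y,s)=\{k:y\le x^k\le y+s\}$ is an interval, and
for $i<j$
$$
V''(x^j-x^i)=c+\iint1_{\{i,j\in A(y,s)\}}\,dy\,\eta(ds)
=\sum_{A\ni i,j}\mu_A .
$$
The last sum is over the intervals with at least two points, and the
weights $\mu_A\ge0$ do not depend on $i,j$. By (\ref{clique}),
$\nabla^2\vp(x)=\sum_A\mu_A|A|(I-E_A)$. The logarithmic barrier adds
terms of the same kind with $A=\{i,i+1\}$. So the Hessian of $\vp_n$
has the form $\la(I-\Pi)$ with $\Pi\in\cK_0$.

Write $\cK$ for $\cK_1$ or $\cK_0$, according to the case. The
function $\vp_n$ is lower semi-continuous, and it is $C^2$ on its
domain, which is open. Its resolvent $J^n_\eps$ is therefore $C^1$,
with a Jacobian of the form
$$
\big(I+\eps\la(I-\Pi)\big)^{-1}
=\sum_{l\ge0}\frac{(\eps\la)^l}{(1+\eps\la)^{l+1}}\,\Pi^l\in\cK .
$$
In both cases $\vp_n\to\vp$ on a dense subset of $\R^d$. As $D$ has a
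nonempty interior, this implies epi-convergence, and hence
$J^n_\eps\to J_\eps$ pointwise \cite[Theorems 7.17, 12.32 and
12.35]{RW}. The convergence is locally uniform because resolvents are
$1$-Lipschitz. Consequently every mollification of $J_\eps$ has its
Jacobian in $\cK$, and $\nabla J_\eps\in\cK$ at its Lebesgue points.
\end{proof}

\noindent
The convergence of the Yosida approximations goes back to \cite{Ce1}.
We prove it in the form that we use.

\begin{lemma}\label{lem-yos}
Assume {\rm(H)} and suppose that $\vp\ge\vp(a)=0$ for some $a$. Let
$X^\eps$ solve {\rm(\ref{sde})} with $b=(J_\eps-I)/\eps$. As
$\eps\to0$, $X^\eps$ converges uniformly on $[0,1]$, in probability,
to the solution $X$ of {\rm(\ref{msde})}.
\end{lemma}

\begin{proof}
The function $\psi_\eps(x)=\min_y\{\frac12|x-y|^2+\eps\vp(y)\}$ is
convex and has the $1$-Lipschitz gradient $\rho=I-J_\eps$. We have
$$
\tfrac12|\rho(x)|^2\le\psi_\eps(x)\le(\rho(x),x-a),\qquad
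|\rho(x)|\le|x-a|,
$$
and $\psi_\eps(x_0)\to0$. Since $(\rho(x),x-a)\ge0$, all the moments
of $r_\eps=\sup_t|X^\eps_t-a|$ are bounded uniformly in $\eps$. The
It\^o formula, applied to mollifications of $\psi_\eps$, gives
$$
\psi_\eps(X^\eps_t)-\psi_\eps(X^\eps_s)
+\frac1\eps\int_s^t|\rho(X^\eps_r)|^2dr
\le\Lambda^\eps_t-\Lambda^\eps_s ,
$$
where $\Lambda^\eps_t=\int_0^t(\rho(X^\eps_r),m\,dr+\sigma\,dW_r)
+\frac d2\|\sigma\|_\infty^2t$. The processes $\Lambda^\eps$ are tight
by Kolmogorov's criterion. If $\psi_\eps(x_0)<\delta$ and
$\psi_\eps(X^\eps)$ reaches $2\delta$, consider an interval $[s,t]$ on
which it climbs from $\delta$ to $2\delta$ without going below
$\delta$. On this interval $|\rho(X^\eps)|\ge\delta/r_\eps$, so
$$
\Lambda^\eps_t-\Lambda^\eps_s\ge\delta+(t-s)\delta^2/(\eps r_\eps^2).
$$
By tightness, the probability that such $s,t$ exist tends to zero.
Thus $\sup_t|\rho(X^\eps_t)|\to0$ in probability, and also in $L^1$.

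Now (\ref{mono}), with $\alpha=J_\eps X^\eps$ and
$\beta=\rho(X^\eps)/\eps$, shows that
$$
\big(X^\eps-X,\,dk-\eps^{-1}\rho(X^\eps)dt\big)\le|\rho(X^\eps)|\,d|k|,
$$
where $|k|$ is the variation of $k$. Let $\tau_n$ be the time at which
$|k|$ reaches $n$. The It\^o formula and the inequalities of Davis and
Gronwall give
$$
E\sup_{t\le\tau_n\wedge1}|X^\eps_t-X_t|^2
\le C\,n\,E\sup_t|\rho(X^\eps_t)|\longrightarrow0 ,
$$
with $C$ depending only on $K$. The probability of $\{\tau_n<1\}$
tends to zero with $1/n$, and the lemma follows.
\end{proof}

\begin{theorem}\label{th-main}
Assume {\rm(H)}. There is a constant $C_K$, depending only on $K$,
such that the law of the solution of {\rm(\ref{msde})} satisfies
$T_2(C_K\|\sigma\|_\infty^2\,\kappa)$, where
\begin{itemize}
\item[(i)] $\kappa=d$ for a general convex potential;
\item[(ii)] $\kappa=10\sqrt d$ for a pair potential;
\item[(iii)] $\kappa=24$ for a potential of Dyson type.
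\end{itemize}
\end{theorem}

\begin{proof}
Take $a$ in the interior of $D$ and $\xi\in\partial\vp(a)$. Replace
$\vp$ by $\vp-\vp(a)-(\xi,\cdot-a)$ and $m$ by $m-\xi$. This leaves
$X$ and $K$ unchanged and composes $J_\eps$ with a translation, so the
conclusion of Proposition \ref{prop-res} remains true. By Lemmas
\ref{stab} and \ref{lem-yos} it suffices to prove the inequalities for
$X^\eps$. Then (ii) and (iii) follow from Theorem \ref{th-lip} with
$\la=1/\eps$, together with Propositions \ref{prop-sqrt},
\ref{prop-HL} and \ref{prop-res}.

Part (i) is the argument of \cite{Ust}. The drift of $X^\eps$ is
dissipative, so (\ref{ito}) still holds. The martingale there has a
bracket bounded by $4K^2\int|u|^4dt\le4K^2\sup|u|^2\int|u|^2dt$. The
inequalities of Davis, Young and Gronwall give
$E\sup_t|u_t|^2\le C_K\|\sigma\|_\infty^2H$, after enlarging $C_K$. We
conclude with (\ref{compare}).
\end{proof}

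\noindent
For every $\ga>0$, the ordered solution of (\ref{dyson}) is the
solution of (\ref{msde}) with $V(r)=-\ga\log r$, cf.\ \cite{CL}. This
includes the values of $\ga$ for which collisions occur. We obtain the
following.

\begin{corollary}\label{cor}
Let $m,\sigma:\R\to\R$ be $K$-Lipschitz with $\sigma$ bounded, let
$\ga>0$ and $x_0^1\le\dots\le x_0^d$. The law of the solution of
{\rm(\ref{dyson})} satisfies $T_2(C)$ with
$C=24\,C_K\|\sigma\|_\infty^2$.

With the same $C$, let $X$ solve {\rm(\ref{dyson})} in the random
matrix scaling, where $\sigma$ and $\ga$ are replaced by
$\sigma/\sqrt d$ and $\ga/d$. If $F_1,\dots,F_d$ are $1$-Lipschitz
functions on $C([0,1],\R)$ for the uniform norm, then for all $r>0$
$$
\mathrm{Prob}\Big(\Big|\sum_{i=1}^d\big(F_i(X^i)-EF_i(X^i)\big)\Big|
>r\Big)\le2e^{-r^2/C}.
$$
If $\delta_d$ is the quadratic Wasserstein distance from the empirical
measure of the paths $X^1,\dots,X^d$ to a fixed probability on
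$C([0,1],\R)$ with a finite second moment, then
$$
\mathrm{Prob}\big(|\delta_d-E\delta_d|>r\big)\le2e^{-d^2r^2/C}.
$$
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{th-main}(iii). After the scaling
the law satisfies $T_2(C/d)$. By \cite{BG}, a function which is
$\ell$-Lipschitz for $\|\cdot\|_*$ then deviates from its mean by more
than $r$ with probability at most $2\exp(-dr^2/(C\ell^2))$. For the
two functions considered, $\ell=\sqrt d$ and $\ell=1/\sqrt d$.
\end{proof}

\noindent{\bf Remark:} For instance, $\sum_i\max_tX^i_t$ has
fluctuations of order at most one, whereas the inequality for the norm
$\sup_t|x_t|$ gives $\sqrt d$. The order one cannot be improved in
general: for $m=0$ and $\sigma=1$, the sum $\sum_iX^i_1$ is Gaussian
with variance one. The boundedness of $\sigma$ cannot be omitted,
although \cite{Ust} states inequalities without it. Indeed, for $d=1$,
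$m=0$, $\sigma(x)=x$ and $x_0=1$, the variable $X_1$ is log-normal and
does not have Gaussian tails.

\section{\bf Lower bounds for the constant}
\noindent
We show finally that the orders in Theorem \ref{th-main} are exact,
and that the hypothesis on $V''$ in (iii) cannot simply be dropped.

\begin{theorem}\label{th-lower}
Let $d\ge2$. Consider the equations {\rm(\ref{msde})} in which
$\sigma=I$, $m$ is a smooth function of time only, and $x_0$ is
arbitrary; thus $K=0$.
\begin{itemize}
\item[(i)] If $T_2(C)$ holds for all of them with $\vp(x)=\ga|x|$,
$\ga>0$, then $C\ge d$.
\item[(ii)] If $T_2(C)$ holds for all of them with
$\vp(x)=\sum_{i<j}V(x^j-x^i)$, where $V$ is infinite on $(-\infty,0)$
and smooth and convex on $[0,\infty)$, then $C\ge\sqrt d/21$.
\end{itemize}
\end{theorem}

\begin{proof}
Both families of potentials are invariant under
$\vp\mapsto\vp_r=r^2\vp(\cdot/r)$. Let $\vp$ belong to the family, and
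let $z$ be a smooth path in an open set where $\vp$ is smooth. We
claim that for all $h\in L^2([0,1],\R^d)$
\begin{equation}\label{test}
\|u\|_*^2\le\frac C2\int_0^1|h_t|^2dt,\qquad\text{where}\quad
\dot u_t+\nabla^2\vp(z_t)u_t=h_t,\quad u_0=0 .
\end{equation}
Let $X^r$ solve (\ref{msde}) with the potential $\vp_r$, the drift
$m(t)=r(\dot z_t+\nabla\vp(z_t))$ and $x_0=rz_0$. The law of
$Y^r=X^r-rz$ satisfies $T_2(C)$. As long as $|Y^r|/r$ stays below a
fixed small number,
$$
dY^r_t=dW_t-r\big(\nabla\vp(z_t+Y^r_t/r)-\nabla\vp(z_t)\big)dt .
$$
By the Gronwall lemma, almost surely this is the case on all of
$[0,1]$ for large $r$, and $Y^r$ converges uniformly to the solution
of $dY=dW-\nabla^2\vp(z_t)Y\,dt$, $Y_0=0$. The law $P$ of $Y$
satisfies $T_2(C)$ by Lemma \ref{stab}. Let $Q$ be the law of $Y+u$.
This process is obtained by replacing $W$ with $W+\int_0^\cdot h_sds$,
so $H(Q|P)\le\frac12\int_0^1|h_t|^2dt$. Under any coupling of $Q$ and
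$P$ the mean of the difference is $u$, so $\cW(P,Q)\ge\|u\|_*$ by the
Jensen inequality. This proves (\ref{test}).

(i) We use the classical fact that a slowly turning projection carries
a vector along with almost no loss. Let $z$ be a smooth path on the
unit sphere which equals $e_1$ on $[0,\frac12]$ and then visits
$e_2,\dots,e_d$. Here $\nabla^2\vp(z)=\ga(I-z\otimes z)$. Take
$u_t=2te_1$ for $t\le\frac12$ and $u_t=z_t-\dot z_t/\ga$ for
$t\ge\frac12$. Then $h=2e_1$ on the first half of $[0,1]$ and
$h=-\ddot z/\ga$ on the second. Letting $\ga\to\infty$ in (\ref{test})
gives $d\le C$.

(ii) Let $\vp=\ga\sum_{i<j}V(x^j-x^i)$, where $V''$ is supported in
$(\frac34,\frac54)$ and $V''(1)=1$. The Hessian vanishes at a
configuration whose gaps all equal $2$. Given $i<j$, take a strictly
ordered configuration with $z^j-z^i=1$, with the intermediate
particles in $[z^i+\frac13,z^i+\frac23]$, and with all the gaps outside
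$[z^i,z^j]$ equal to $2$. At this point the Hessian is
$\ga(e_j-e_i)\otimes(e_j-e_i)$. As $\ga\to\infty$, the corresponding
evolution over any fixed positive time tends to $E_{\{i,j\}}$.

The open chamber is convex, so (\ref{test}) extends by mollification
to piecewise constant paths $z$. Use the configuration with zero
Hessian and $h=2f$ on $[0,\frac12]$. On $[\frac12,1]$ use $h=0$ and a
finite sequence of the other configurations. Letting $\ga\to\infty$,
we find that
\begin{equation}\label{discrete}
\sum_i\max_l|f_l^i|^2\le C|f|^2
\end{equation}
for every finite sequence $f_0=f,f_1,f_2,\dots$ in which each vector
comes from the preceding one by averaging two coordinates.

We choose the sequence as in a counter-current heat exchanger. Let
$p=\lfloor d/2\rfloor$ and $n=\lceil2\sqrt p\,\rceil$, and call $2p$
of the indices $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p$. Let
$f$ equal $1$ at the $\alpha_a$ and $\beta_a$ with $a\le n$, and $0$
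elsewhere. Average the pairs $\{\alpha_a,\beta_b\}$ in the
lexicographic order of $(a,b)$. The value $w(a,b)$ produced at the
step $(a,b)$ satisfies
$$
w(a,b)=\tfrac12\big(w(a-1,b)+w(a,b-1)\big),\qquad
w(a,0)=w(0,a)=1_{\{a\le n\}} .
$$
Consider the walk started at $(a,a)$ which at each step lowers by one
a coordinate chosen by a fair coin. Then $w(a,a)$ is the probability
that it first meets an axis within distance $n$ of the origin, as in
Banach's matchbox problem. The difference of the two coordinates is a
simple random walk stopped after at most $2p$ steps. The Chebyshev
inequality gives $w(a,a)\ge1-2p/n^2\ge\frac12$.

Each of the $2p$ chosen coordinates therefore reaches $\frac12$ at
some step, whereas $|f|^2\le2n\le6\sqrt p$. From (\ref{discrete}) and
$p\ge d/3$ we get $C\ge\sqrt p/12\ge\sqrt d/21$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} S. G. Bobkov and F. G\"otze: Exponential integrability
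and transportation cost related to logarithmic Sobolev inequalities.
J. Funct. Anal. 163 (1999), 1--28.

\bibitem{Ce1} E. C\'epa: \'Equations diff\'erentielles stochastiques
multivoques. S\'eminaire de Probabilit\'es 29 (1995), 86--107.

\bibitem{Ce2} E. C\'epa: Probl\`eme de Skorohod multivoque. Ann.
Probab. 26 (1998), 500--532.

\bibitem{CL} E. C\'epa and D. L\'epingle: Diffusing particles with
electrostatic repulsion. Probab. Theory Related Fields 107 (1997),
429--449.

\bibitem{DLR} F. Delarue, D. Lacker and K. Ramanan: From the master
equation to mean field game limit theory: large deviations and
concentration of measure. Ann. Probab. 48 (2020), 211--263.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu: Transportation
cost-information inequalities and applications to random dynamical
systems and diffusions. Ann. Probab. 32 (2004), 2702--2732.

\bibitem{EY} L. Erd\H{o}s and H.-T. Yau: Gap universality of
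generalized Wigner and $\beta$-ensembles. J. Eur. Math. Soc. 17
(2015), 1927--2036.

\bibitem{FU} D. Feyel and A. S. \"Ust\"unel: Monge--Kantorovitch
measure transportation and Monge--Amp\`ere equation on Wiener space.
Probab. Theory Related Fields 128 (2004), 347--385.

\bibitem{Tea} J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar,
S. Oum, N. Yang, W.-H. Yu and X. Zhu: Sharing tea on a graph.
arXiv:2405.15353.

\bibitem{GM} L. Grafakos and S. Montgomery-Smith: Best constants for
uncentred maximal functions. Bull. London Math. Soc. 29 (1997),
60--64.

\bibitem{Hag} O. H\"aggstr\"om: A pairwise averaging procedure with
application to consensus formation in the Deffuant model. Acta Appl.
Math. 119 (2012), 185--201.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis: Convergence of
type-symmetric and cut-balanced consensus seeking systems. IEEE Trans.
Automat. Control 58 (2013), 214--218.

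\bibitem{NV} J. van Neerven and M. Veraar: Maximal inequalities for
stochastic convolutions and pathwise uniform convergence of time
discretisation schemes. arXiv:2006.06964.

\bibitem{Pal} S. Pal: Concentration for multidimensional diffusions
and their boundary local times. Probab. Theory Related Fields 154
(2012), 225--254.

\bibitem{PSa} S. Pal and A. Sarantsev: A note on transportation cost
inequalities for diffusions with reflections. Electron. Commun.
Probab. 24 (2019); arXiv:1808.02164.

\bibitem{PSh} S. Pal and M. Shkolnikov: Concentration of measure for
Brownian particle systems interacting through their ranks. Ann. Appl.
Probab. 24 (2014), 1482--1508.

\bibitem{RW} R. T. Rockafellar and R. J-B. Wets: Variational Analysis.
Springer, 1998.

\bibitem{Tal} M. Talagrand: Transportation cost for Gaussian and other
product measures. Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem{Ust} A. S. \"Ust\"unel: Transportation cost inequalities for
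diffusions under uniform distance. Stochastic Analysis and Related
Topics, Springer Proc. Math. Stat. 22 (2012), 203--214;
arXiv:1009.5251.

\bibitem{Wu} X. Wu: Applications of optimal transport to Dyson
Brownian motions and beyond. arXiv:2412.17389.

\end{thebibliography}

\end{document}
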